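# The Sample Cost of a Divergence: χ²-Information, Rényi Privacy and the Exponent log(α−1)/log α

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalisation bounds for losses with finitely many moments replace mutual information by a Hellinger integral of order $\alpha>1$. We study how many samples an algorithm needs in order to keep this quantity small, uniformly over a convex family of distributions, for i.i.d. data from a countable space. We show that algorithms with polynomially bounded $\chi^2$-information ($\alpha=2$) and Rényi differentially private algorithms simulate one another, up to a small total variation error, with polynomial overhead in the sample size. The same holds for $\alpha>2$ with pure differential privacy, and for $\alpha<2$ with approximate differential privacy ($\delta$ a small multiple of $1/n$). We then consider binary concept classes on finite domains, with bounded Littlestone dimension and representation dimension $d$. When the information is measured over all data distributions, the optimal sample size has order $1$ for $\alpha<2$, order $\log d$ for $\alpha=2$, and order $d^{\log(\alpha-1)/\log\alpha}$ for $\alpha>2$.

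## I. Introduction

The generalisation error of a learning algorithm can be bounded through the dependence between its input and its output. Mutual information was used first [2], [3], and many other measures followed [4], [5]. Esposito and Gastpar [1] traced these bounds, together with transportation-cost inequalities, to Legendre–Fenchel duality. In their framework each assumption on the tails of the loss is paired with a divergence. A finite variance is paired with $\chi^2$, and a finite moment of order $\alpha/(\alpha-1)$ with the Hellinger integral of order $\alpha$.

A weaker assumption on the loss thus puts a stronger requirement on the algorithm. Duality does not say what it costs to meet that requirement. In this work we measure the cost in samples and find three regimes.

| Order | Equivalent privacy notion | Sample size for a concept class |
|---|---|---|
| $1<\alpha<2$ | approximate | $\Theta(1)$ |
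| $\alpha=2$ | Rényi, of any fixed order | $\Theta(\log d)$ |
| $2<\alpha<\infty$ | pure | $\Theta(d^{\log(\alpha-1)/\log\alpha})$ |

The second column is Theorem 1. It holds up to polynomial overhead, for countable data spaces and convex families of distributions. The third column follows from Theorem 2. It concerns classes on finite domains with bounded Littlestone dimension and representation dimension $d$, with the information measured over all distributions.

Learning with little mutual information was studied in [6], and it is possible exactly for classes of finite Littlestone dimension [7], [8]. The closest work on Rényi divergences is by Moran, Schefler and Shafer [9]. They compare the output with a prior that is fixed before the data distribution, and show that every order then characterises pure private learnability. The bounds of [1] compare the output with its own marginal, which varies with the distribution. Cuff and Yu [10] relate privacy to a conditional mutual information, allowing dependent data.

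Sample-efficient equivalences between approximate privacy, replicability and max-information were established in [11], building on [12], [13]; see also [14]. We follow their route through correlated sampling and private selection. Our case $\alpha<2$ is essentially this route combined with the frequency threshold of [8]. The doubly logarithmic cost of private selection under Rényi-type constraints goes back to [15]. The new ingredients concern $\alpha\ge2$: packing bounds that follow from the information constraint alone (Lemma 1), and selection rules that match them (Lemma 5).

## II. Background and definitions

We write $\mu(f)$ for the integral of $f$ with respect to $\mu$, and $TV(\mu,\nu)=\sup_G|\mu(G)-\nu(G)|$. Logarithms are natural, $[N]=\{1,\dots,N\}$ and $[\infty]=\mathbb N$. We fix $\alpha,\gamma\in(1,\infty)$ and set
$$\beta=\frac{\alpha}{\alpha-1},\qquad \kappa=\frac{\log\alpha}{\log(\alpha-1)}>1\quad(\text{for }\alpha>2).$$
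The letters $c,C$ denote positive constants that depend only on $\alpha,\gamma$ and may change from line to line.

### A. Learning Theory

The data space $\mathcal Z$ is countable and the hypothesis space $\mathcal H$ is standard Borel. An $n$-sample algorithm is a Markov kernel $\mathcal A$ from $\mathcal Z^n$ to $\mathcal H$. For $S\sim P^{\otimes n}$, we denote its output by $H$ and the law of $H$ by $\mathcal A_P$. By countability, some probability measure $\lambda$ dominates every $\mathcal A(\cdot|s)$. We write $f_s$ and $f_P$ for the densities of $\mathcal A(\cdot|s)$ and $\mathcal A_P$.

Given a family $\mathcal Q$ of distributions on $\mathcal Z$, define
$$J_\alpha(\mathcal A,P)=P_SP_H\left(\Big(\frac{dP_{SH}}{dP_SP_H}\Big)^{\alpha}\right),\qquad J_\alpha(\mathcal A)=\sup_{P\in\mathcal Q}J_\alpha(\mathcal A,P).$$
This is the Hellinger integral of [1] multiplied by $\alpha$. One has $J_\alpha\ge1$, $J_2=1+\chi^2$ and $\log J_\alpha=(\alpha-1)D_\alpha$, where $D_\alpha$ is the Rényi divergence.

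We use two standard properties. By data processing, $J_\alpha$ does not increase when $S$ and $H$ are passed separately through channels. By joint convexity, if an algorithm draws a seed independently of $S$, then $J_\alpha$ is at most the average of its values for fixed seeds.

**Definition 1.** An algorithm $\mathcal A'$ *$\eta$-simulates* $\mathcal A$ if $TV(\mathcal A_P,\mathcal A'_P)\le\eta$ for every $P\in\mathcal Q$. The two sample sizes may differ.

### B. Differential Privacy

Two samples are neighbours if they differ in one coordinate. An algorithm is *$(\varepsilon,\delta)$-DP* if $\mathcal A(G|s)\le e^\varepsilon\mathcal A(G|s')+\delta$ for all neighbours $s,s'$ and all events $G$. It is *$\gamma$-RDP* if $D_\gamma(\mathcal A(\cdot|s)\|\mathcal A(\cdot|s'))\le1$ for all neighbours [16]. Both properties are preserved by post-processing and by averaging over a seed. We also need the following facts.

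- **(F1)** [17] Running an $n$-sample $(\varepsilon,\delta)$-DP algorithm on $n$ out of $n'$ samples, chosen uniformly without replacement, gives an $(\varepsilon',\delta n/n')$-DP algorithm with $e^{\varepsilon'}-1=(e^\varepsilon-1)n/n'$. On i.i.d. data the output law is unchanged.
- **(F2)** [16] A $\gamma$-RDP algorithm is $\big(1+\frac{\log(1/\delta)}{\gamma-1},\delta\big)$-DP for every $\delta\in(0,1)$.

### C. Correlated Sampling

- **(F3)** [18] Let $h_1,h_2,\dots$ be i.i.d. with law $\lambda$, and let $t_1<t_2<\dots$ be the arrival times of an independent unit-rate Poisson process. For a probability density $f$, let $I$ minimise $t_i/f(h_i)$. Then $h_I$ has density $f$, and the minimum is a standard exponential variable.
- **(F4)** [19] Let $e_1,e_2,\dots$ be independent standard exponential variables. For a distribution $\nu$ on $\mathbb N$, the minimiser of $e_i/\nu(i)$ has law $\nu$. The minimisers for $\nu$ and $\nu'$ differ with probability at most $2TV(\nu,\nu')$.

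## III. Main Result

We state the equivalence first and then develop the three ingredients of its proof.

**Theorem 1.** *Let $\mathcal Z$ be countable, let $\mathcal Q$ be convex and let $\eta,\delta\in(0,1/2]$. Call an algorithm* private *if it is*
$$(1,\delta)\text{-DP for }\alpha<2,\qquad \gamma\text{-RDP for }\alpha=2,\qquad (1,0)\text{-DP for }\alpha>2.$$

*(i) Every $n$-sample algorithm with $J_\alpha(\mathcal A)\le B$ is $\eta$-simulated by a private algorithm whose sample size is at most*
$$\Big(\frac B\eta\Big)^{C}\times\begin{cases}n\log(1/\delta),&\alpha<2,\\ n^2,&\alpha=2,\\ n^{\kappa+1},&\alpha>2.\end{cases}$$

*(ii) Let $\mathcal A$ be a private $n$-sample algorithm, with $\delta\le\eta/(2000n)$ if $\alpha<2$. Then $\mathcal A$ is $\eta$-simulated by an algorithm $\mathcal A'$ with at most $(n/\eta)^C$ samples such that, for every distribution $P$ on $\mathcal Z$,*
$$J_\alpha(\mathcal A',P)\le C\eta^{-(\alpha-2)_+}.$$

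The order $\gamma$ is arbitrary: Rényi privacy of every finite order corresponds to information of order two.

### A. Packing bounds

Let $\rho\in(0,1/4]$. An *$(N,\rho)$-packing* of $\mathcal A$ consists of $P_1,\dots,P_N\in\mathcal Q$ and disjoint events $G_1,\dots,G_N$ with $\mathcal A_{P_j}(G_j)\ge\rho$ for every $j$.

To bound packings we use the duality between moments and Hellinger integrals, as in [1], but with a likelihood ratio in place of the loss.

**Lemma 1.** *Suppose that an $n$-sample algorithm $\mathcal A$ has an $(N,\rho)$-packing. In (a) and (b), let $\mathcal Q$ be convex, let $J_\alpha(\mathcal A)\le B$ and put $R=\log(B/\rho)$.*

*(a) If $\alpha>2$, then $\log N\le Cn^{\kappa-1}(n+R)$.*

*(b) If $\alpha=2$, then $\log N\le C2^n(n\log(n+1)+R)$.*

*(c) If $\mathcal A$ is $(1,0)$-DP, then $\log N\le n+\log(1/\rho)$. If it is $\gamma$-RDP, then $\log N\le\big(\frac{\gamma}{\gamma-1}\big)^n(\gamma+\log(1/\rho))$.*

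*Proof.* (a) Fix $P_0\in\mathcal Q$ and a pair $(P,G)$ from the packing. Let $p(t)=\mathcal A_{(1-t)P_0+tP}(G)$. Generate the sample by first drawing labels $\xi\sim\pi_t=\mathrm{Ber}(t)^{\otimes n}$, which indicate the points that come from $P$. The function $a(\xi)=\Pr(H\in G|\xi)$ does not depend on $t$, and $p(t)=\pi_t(a)\ge\rho t^n$. Data processing from $(S,H)$ to $(\xi,1_G(H))$ gives
$$\pi_t(a^\alpha)\le Bp(t)^{\alpha-1}.$$
For $u\in(0,1)$ and $t=u^\alpha$,
$$\pi_t\left(\Big(\frac{d\pi_u}{d\pi_t}\Big)^\beta\right)=\big(1+(1-u)^\beta(1-t)^{1-\beta}\big)^n\le2^n.$$
Hölder's inequality therefore yields
$$p(u)^\alpha\le2^{n(\alpha-1)}B\,p(u^\alpha)^{\alpha-1}.\tag{1}$$

Put $E=2^{n(\alpha-1)}B$ and $F(x)=\log(E/p(e^{-x}))$. Then (1) reads $F(\alpha x)\le\beta F(x)$. At $x_0=1+R/n$ one has
$$F(x_0)\le nx_0+\alpha n+R\le(1+\alpha)nx_0.$$
Let $j$ be the least integer with $(\alpha-1)^j\ge2(1+\alpha)n$, and let $x=\alpha^jx_0$. Then $x\le Cn^\kappa x_0$ and $F(x)\le\beta^jF(x_0)\le x/2$. Since $|p(t)-p(0)|\le nt$ and $E\ge n+1$,
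$$\mathcal A_{P_0}(G)=p(0)\ge Ee^{-x/2}-ne^{-x}\ge e^{-x/2}.$$
This holds for $N$ disjoint events, so $\log N\le x/2$.

(b) At order two, (1) gives no gain under iteration, so we mix many distributions at once. Let $2n\le M\le N$, and draw a uniformly random sequence $V=(V_1,\dots,V_M)$ of distinct elements of $[N]$. Sample from $\frac1M\sum_lP_{V_l}$ by first drawing independent uniform labels $\xi_1,\dots,\xi_n\in[M]$. Put $a_l(\xi,V)=\Pr(H\in G_{V_l}|\xi,V)$. For each $V$, data processing gives, with $0/0=0$,
$$\sum_{l=1}^M\frac{\mathbb E_\xi\,a_l^2}{\mathbb E_\xi\,a_l}\le B.$$
By symmetry, the $M$ terms have the same mean over $V$. Let $\bar a(\xi)=\mathbb E_Va_1(\xi,V)$ and $p(M)=\mathbb E_\xi\bar a$. Joint convexity of $(x,y)\mapsto x^2/y$ shows that
$$\mathbb E_\xi\,\bar a^2\le\frac BM\,p(M).\tag{2}$$

Set $\xi_0=1$, and let $\tau$ be the partition of $\{0,\dots,n\}$ into sets with equal labels. The blocks of $\tau$ receive distinct, uniformly random indices in $[N]$. Hence $\bar a$ is a function of $\tau$, and this function does not depend on $M$.

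A partition with $b+1$ blocks has probability
$$\omega_M(\tau)=\frac{(M-1)\cdots(M-b)}{M^n}\in\big[2^{-n}M^{b-n},\,M^{b-n}\big].$$
Thus $\omega_M(\tau)^2\le2^n\omega_{M^2}(\tau)$. There are at most $(n+1)^n$ partitions. If $M^2\le N$, the Cauchy–Schwarz inequality and (2) give
$$p(M)^2\le(2n+2)^n\sum_\tau\omega_{M^2}(\tau)\bar a(\tau)^2\le(2n+2)^nB\,\frac{p(M^2)}{M^2}.\tag{3}$$

Let $M_0=\lceil(2n+2)^nB/\rho\rceil$ and $M_j=M_0^{2^j}$. Suppose that $M_{n+2}\le N$, and write $p(M_j)=M_j^{-s_j}$. Since $p(M_0)\ge\rho M_0^{-n}$, one has $s_0\le n+1$. By (3),
$$s_{j+1}\le s_j-1+2^{-j-1}.$$
It follows that $s_{n+2}<0$, which contradicts $p\le1$. Therefore $\log N<2^{n+2}\log M_0$.

(c) This is the usual group privacy argument. Let $F_j(s)=-\log\mathcal A(G_j|s)$. Some sample satisfies $F_j(s)\le\log(1/\rho)$. Under pure privacy, moving to a neighbour increases $F_j$ by at most $1$. Under $\gamma$-RDP, Hölder's inequality gives
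$$\mathcal A(G|s)\le(e\mathcal A(G|s'))^{(\gamma-1)/\gamma},$$
so one move multiplies $F_j+\gamma-1$ by at most $\gamma/(\gamma-1)$. A fixed sample $s_0$ is reached in at most $n$ moves, and $\sum_je^{-F_j(s_0)}\le1$. ∎

Convexity of $\mathcal Q$ is not needed in Lemmas 2–6.

**Lemma 2.** *If $\mathcal A$ has no $(N,\rho)$-packing, there is a probability density $f_0$ such that*
$$\mathcal A_P\big(f_P>N^2f_0/\rho\big)\le2\rho\qquad\text{for every }P\in\mathcal Q.$$

*Proof.* Take any $P_1\in\mathcal Q$ and put $E_1=\mathcal H$. For as long as possible, choose $P_j\in\mathcal Q$ such that
$$E_j=\Big\{f_{P_j}>\frac N\rho\sum_{i<j}f_{P_i}\Big\}$$
satisfies $\mathcal A_{P_j}(E_j)\ge2\rho$. For $i<j$ one has $\mathcal A_{P_i}(E_j)\le\rho/N$. If $N$ distributions could be chosen, the events $E_i\setminus\bigcup_{i<j\le N}E_j$ would form an $(N,\rho)$-packing. So the procedure stops earlier, and we take $f_0$ to be the average of the chosen densities. ∎

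### B. Reduction to replicable schemes

The next definition is replicability [20] with a bound on the number of outputs for each seed.

**Definition 2.** An *$(m,N,\theta)$-scheme*, with $N\le\infty$, consists of a seed $U$ independent of the data and of maps $g_U:\mathcal Z^m\to[N]$ and $h_U:[N]\to\mathcal H$. We require that $\Pr(g_U(S)\ne g_U(S'))\le\theta$ for independent $S,S'\sim P^{\otimes m}$ and every $P\in\mathcal Q$. The output of the scheme is $h_U(g_U(S))$.

We call $\mathcal A$ *$(T,\rho)$-flat*, where $T\ge1$, if $P_{SH}(f_S(H)>Tf_P(H))\le\rho$ for every $P\in\mathcal Q$.

**Lemma 3.** *Let $\mathcal A$ be a $(T,\rho)$-flat $n$-sample algorithm and let $m=n\lceil T/\rho^3\rceil$. Then some $(m,\infty,12\rho)$-scheme $0$-simulates $\mathcal A$. If, in addition, $\mathcal A$ has no $(N,\rho)$-packing, then some $(m,N',12\rho)$-scheme with $N'=\lceil2TN^2/\rho^3\rceil$ $5\rho$-simulates $\mathcal A$.*

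*Proof.* The seed consists of the process $\Pi=(h_i,t_i)_i$ of (F3) and the variables of (F4). Put $h_U(i)=h_i$, and let $I(s)$ be the index that (F3) selects for $f_s$. The pair $(S,h_{I(S)})$ has law $P_{SH}$. By flatness and (F3), with probability at least $1-2\rho$ the index $I(S)$ belongs to
$$\mathcal L=\{i:t_i\le Tf_P(h_i)/\rho\}.$$
This set is determined by $\Pi$ and $P$, and $\mathbb E|\mathcal L|=T/\rho$.

Let $\nu$ be the law of $I(S)$ given $\Pi$. Let $\hat\nu$ be the empirical law of $I$ on $w=\lceil T/\rho^3\rceil$ independent blocks of $n$ samples. Then
$$\mathbb E\,TV(\hat\nu,\nu)\le\mathbb E\,\nu(\mathcal L^c)+\tfrac12\mathbb E\sqrt{|\mathcal L|/w}\le3\rho.$$
Let $g_U$ be the index that (F4) selects for $\hat\nu$. By the triangle inequality, two independent runs with the same seed disagree with probability at most $12\rho$. Moreover, $(\Pi,g_U)$ has the same law as $(\Pi,I(S))$. This proves the first claim.

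For the second claim, take $f_0$ from Lemma 2 and replace $\lambda$ by $(\lambda+f_0\lambda)/2$ before running the construction. Ratios of densities do not change, and now $f_0\le2$. With probability at least $1-4\rho$, the selected index has arrival time at most $2TN^2/\rho^2$. By Markov's inequality, there are more than $N'$ such arrivals with probability at most $\rho$. It remains to replace $g_U$ by $\min(g_U,N')$, which creates no new disagreements. ∎

The following is a variant of the max-information bound of [13].

**Lemma 4.** *Let $\mathcal A$ be an $n$-sample $(\varepsilon,\delta)$-DP algorithm with $n\delta\le\rho/32$. Its subsampled version on $n'\ge8n^2e^{2\varepsilon}/\rho$ samples is $(4,\rho)$-flat.*

*Proof.* Let $(\varepsilon',\delta')$ be the parameters given by (F1), and let $f,f'$ be the output densities on two neighbours. On $\{f\ge f'\}$, put $\tilde f=\min(f,e^{\varepsilon'}f')$. There,
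$$(\sqrt f-\sqrt{f'})^2\le2(f-\tilde f)+\tfrac12(e^{\varepsilon'}-1)^2f'.$$
Privacy bounds the integral of $f-\tilde f$ by $\delta'$. Treating $\{f<f'\}$ in the same way gives
$$\lambda\big((\sqrt f-\sqrt{f'})^2\big)\le4\delta'+(e^{\varepsilon'}-1)^2.$$

Where $f_S>4f_P$, one has $f_S\le4(\sqrt{f_S}-\sqrt{f_P})^2$. Let $S'$ be an independent copy of $S$. By the inequalities of Jensen and Efron–Stein,
$$P_{SH}(f_S>4f_P)\le4\,\mathbb E\,\lambda\big((\sqrt{f_S}-\sqrt{f_{S'}})^2\big)\le4n'\big(4\delta'+(e^{\varepsilon'}-1)^2\big).$$
The right-hand side is at most $16n\delta+4n^2e^{2\varepsilon}/n'\le\rho$. ∎

### C. Selection rules

Let $r$ be a positive multiple of $4$ and put $k_1=3r/4$. Weights $w_0,\dots,w_r\in[0,1]$ are *admissible* if
$$w_k=1\ \ (k\ge k_1),\qquad w_k\le\rho/r\ \ (1\le k\le r/2),\qquad w_0\le\rho/N.$$
The associated *selector* receives $r$ symbols from $[N]$. It outputs $y\in[N]$ with probability $(1-3\rho)w_k$, where $k$ is the number of occurrences of $y$, and otherwise outputs $\perp$. The weights of all symbols sum to at most $1+2\rho$. Hence the rule is well defined, and $\perp$ always has probability at least $\rho$.

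To *compose* an $(m,N,12\rho)$-scheme with a selector, compute $Y_i=g_U(S_i)$ on $r$ independent blocks with one common seed. Then apply the selector, followed by $h_U$, reading $\perp$ as $1$. The composition has three properties.

- It $51\rho$-simulates the scheme. Indeed, let $Y_0$ come from one further block. More than $r/4$ of the $Y_i$ differ from $Y_0$ with probability at most $48\rho$. Otherwise the selector returns $Y_0$ with probability $1-3\rho$.
- It inherits the privacy of the selector, because each data point affects only one $Y_i$.
- Under every $P$, its $J_\alpha$ is at most the supremum of the selector's $J_\alpha$ over i.i.d. inputs, because the $Y_i$ are i.i.d. given $U$.

For finite $N$ we write $\Lambda=\log(N/\rho)$.

**Lemma 5.** *Let $r\ge C\log(1/\rho)$, and let $N<\infty$ if $\alpha\ge2$. There are admissible weights whose selector satisfies, for all i.i.d. inputs,*
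$$J_\alpha\le\begin{cases}4,&\alpha<2,\\ C\exp(2^{-r/2}\Lambda),&\alpha=2,\\ \rho^{2-\alpha}+C\exp\big((C\Lambda r^{1-\kappa}-cr)_+\big),&\alpha>2.\end{cases}$$

*Proof.* For $K\sim\mathrm{Bin}(r,p)$, put $\Phi(p)=\mathbb Ew_K^\alpha/(\mathbb Ew_K)^{\alpha-1}$. The output $\perp$ contributes at most $\Pr(\perp)^{2-\alpha}$ to $J_\alpha$. For inputs with law $\nu$ we thus have
$$J_\alpha\le\max(1,\rho^{2-\alpha})+\sum_{y\in[N]}\Phi(\nu(y)).\tag{4}$$

*Case $\alpha<2$.* Take $w_k=1_{\{k\ge k_1\}}$. Since $\Pr(K\ge k_1)\le2^rp^{k_1}\le(3p)^{k_1}$, one has
$$\Phi(p)\le\min(1,3p)^{k_1(2-\alpha)}\le3p$$
as soon as $k_1(2-\alpha)\ge1$. The claim follows from (4).

*Case $\alpha=2$.* Put $V=2^{-r/2}\Lambda$ and
$$w_k=\exp\big(-V(2^j-1)-j\big),\qquad j=(k_1-k)_+.$$
These weights are admissible, because $2^{k_1}-1\ge2^{r/2}$ and $w_k\le e^{-r/4}$ for $k\le r/2$. For $k\ge1$,
$$\frac{w_k^2}{w_{k-1}}\le e^{V+1-j},\qquad\frac{r-k+1}{k}\le\max(1,4j)\le4e^j.$$
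If $p\le1/2$, it follows that
$$\Pr(K=k)w_k^2\le8e^{V+1}p\,\Pr(K=k-1)w_{k-1}.$$
Summing over $k$ gives $\Phi(p)\le w_0+8e^{V+1}p$. This also holds for $p>1/2$, since $\Phi\le1$. The claim follows from (4).

*Case $\alpha>2$.* Put $a=\alpha/(\alpha-2)$, $\zeta=\alpha^{-2}$ and $k_0=\lfloor\zeta r/(32\alpha+16)\rfloor$. For large $r$ one has $k_0\ge cr$. Define
$$v_k=V\left(\Big(\frac{k_0+a}{k+a}\Big)^{\kappa-1}-1\right)_+,\qquad w_k=\exp\Big(-\frac{\zeta(k_1-k)_+^2}{r}-v_k\Big),$$
where $V$ is chosen so that $v_0=\Lambda$. Then $V\le C\Lambda r^{1-\kappa}$. The weights are non-decreasing. They are admissible, because $w_0\le e^{-\Lambda}$ and $w_k\le e^{-\zeta r/16}$ for $k\le r/2$.

Suppose first that $p\ge k_0/r$, and put $\Delta=(k_1-rp)_+$. One has $\Pr(K\ge\lfloor rp\rfloor)\ge1/2$ and $v_{\lfloor rp\rfloor}=0$. Hence
$$\mathbb Ew_K\ge\tfrac12e^{-\zeta(\Delta+1)^2/r}\ge ce^{-\zeta\Delta^2/r}.$$
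From $\Delta\le(k_1-K)_++|K-rp|$ and $(x+y)^2\le\beta x^2+\alpha y^2$ we obtain
$$(\alpha-1)\Delta^2\le\alpha(k_1-K)_+^2+\alpha^2(K-rp)^2.$$
Hoeffding's inequality gives $\mathbb Ee^{(K-rp)^2/r}\le3$, so $\mathbb Ew_K^\alpha\le3e^{-(\alpha-1)\zeta\Delta^2/r}$. Thus $\Phi(p)\le C$, and since $p\ge c$, also $\Phi(p)\le Cp$.

Suppose now that $x=rp/k_0\in(0,1)$, and put $W=e^{-\zeta k_1^2/r}$. Then
$$We^{-v_k}\le w_k\le We^{2\zeta k-v_k}.$$
Using $2\alpha\zeta\le1$, $\Pr(K=k)\le(xk_0)^k/k!$ and $v_k=0$ for $k\ge k_0$, we get
$$\mathbb Ew_K^\alpha\le W^\alpha e^{ek_0}\max_{0\le k\le k_0}x^ke^{-\alpha v_k}.\tag{5}$$
For $0\le j\le k_0$ one has $\binom rjp^j\ge x^j$ and $(1-p)^r\ge e^{-2k_0}$. Therefore
$$\mathbb Ew_K\ge We^{-2k_0}x^je^{-v_j}.\tag{6}$$
Let $k$ attain the maximum in (5). Our choice of $k_0$ ensures that $We^{(2\alpha+1)k_0}\le e^{-\zeta r/2}$. So (5) and (6) give, for every $j\le k_0$,
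$$\Phi(p)\le e^{-\zeta r/2}\,x^{k-(\alpha-1)j}\,e^{(\alpha-1)v_j-\alpha v_k}.$$

If $k=0$, take $j=0$ to obtain $\Phi(p)\le\rho/N$. Otherwise take $j=\lfloor(k-1)/(\alpha-1)\rfloor$. The exponent of $x$ is then at least $1$, and the choice of $a$ gives
$$j+a\ge\frac{k+a}{\alpha-1}.$$
Since $(\alpha-1)^\kappa=\alpha$, this implies $(\alpha-1)v_j-\alpha v_k\le V$. Hence $\Phi(p)\le Ce^{V-\zeta r/2}p$.

Finally, $\Phi(0)=w_0\le\rho/N$. In every case $\Phi(p)\le Ce^{(V-\zeta r/2)_+}p+\rho/N$, and (4) completes the proof. ∎

**Lemma 6.** *A selector with suitable admissible weights, applied to a random subset of its inputs, is:*

- *$(1,\delta)$-DP with at most $\rho^{-C}\log(1/\delta)$ inputs, for $N\le\infty$ and $\delta\le1/2$;*
- *$\gamma$-RDP with at most $\rho^{-C}\log\Lambda$ inputs, for $N<\infty$;*
- *$(1,0)$-DP with at most $\rho^{-C}\Lambda$ inputs, for $N<\infty$.*

*Proof.* Let $u_0=0$, $u_{j+1}=bu_j+1$ and $w_k=\exp(-u_{(k_1-k)_+})$. Changing one input raises one count by one and lowers another by one. It changes the probability of $\perp$ by a factor of at most $1/\rho$.

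For pure privacy, take $b=1$ and $r$ of order $\Lambda$. The weights are admissible and the selector is $(\log(1/\rho),0)$-DP. For approximate privacy, take $b=1$, reset $w_0=0$, and choose $r$ of order $\log(1/(\rho\delta))$ so that $w_1\le\delta$. The selector is then $(\log(1/\rho),\delta)$-DP. In both cases, (F1) with sampling rate at most $\rho$ gives the claim.

For Rényi privacy, take $b=\gamma/(\gamma-1)$. Since $u_j\ge\max(j,b^{j-1})$ for $j\ge1$, some $r\le C(\log(1/\rho)+\log\Lambda)$ gives admissible weights. Moreover, $w_k^\gamma/w_{k-1}^{\gamma-1}\le e^{\gamma-1}$. The output laws $\mu,\mu'$ on two neighbours therefore satisfy
$$\sum_y\mu(y)^\gamma\mu'(y)^{1-\gamma}\le1+e^{\gamma-1}+\rho^{1-\gamma}\le3\rho^{1-\gamma}.$$
After subsampling at rate $\tau$, joint convexity bounds this sum by $1+3\tau\rho^{1-\gamma}$. This is at most $e^{\gamma-1}$ when $\tau\le(\gamma-1)\rho^{\gamma-1}/3$. ∎

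Subsampling does not change the output law on i.i.d. inputs, so composition with these selectors still $51\rho$-simulates the scheme.

### D. Proof of Theorem 1

Put $\rho=\eta/56$. In both directions we apply Lemma 3 and compose with a selector. The total simulation error is at most $5\rho+51\rho=\eta$.

(i) By Markov's inequality, $\mathcal A$ is $(T,\rho)$-flat with $T=(B/\rho)^{1/(\alpha-1)}$. Lemma 3 gives a scheme with $m\le n(B/\eta)^C$. For $\alpha<2$ we use the scheme with infinite range. For $\alpha\ge2$, Lemma 1 lets us use the scheme with finite range $N'$, and $\Lambda=\log(N'/\rho)$ satisfies
$$\log\Lambda\le C(n+\log(B/\eta))\quad(\alpha=2),\qquad\Lambda\le Cn^\kappa\log(B/\eta)\quad(\alpha>2).$$
Composing with the appropriate selector of Lemma 6 gives the stated sample sizes.

(ii) In each case $\mathcal A$ is $(\varepsilon,\rho/(32n))$-DP with $e^\varepsilon\le(n/\eta)^C$, where for $\alpha=2$ we use (F2). By Lemma 4, a $(4,\rho)$-flat algorithm with at most $(n/\eta)^C$ samples has the same output laws as $\mathcal A$, and hence the same packings. Lemmas 3 and 1(c) give a scheme with $m\le(n/\eta)^C$ and
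$$\log\Lambda\le C(n+\log(1/\eta))\quad(\alpha=2),\qquad\Lambda\le C(n+\log(1/\eta))\quad(\alpha>2).$$
For $\alpha<2$ no bound on the range is needed. Compose with the selector of Lemma 5, taking $r$ to be a sufficiently large multiple of $n+\log(1/\eta)$. This gives $J_\alpha\le C\eta^{-(\alpha-2)_+}$. ∎

## IV. Generalisation Error Bounds

We now translate Theorem 1 into a statement about the bounds of [1]. Let $L_P(h)$ and $L_S(h)$ be the true and empirical risks for a loss $\ell$. Suppose that
$$P\big(|\ell(h,Z)-L_P(h)|^\beta\big)\le\sigma^\beta\qquad\text{for all }h\text{ and all }P\in\mathcal Q.$$
Hölder's inequality and the standard moment bounds for independent sums give
$$\big|P_{SH}(L_S(H)-L_P(H))\big|\le C\sigma\,\mathcal E_\alpha(\mathcal A),\qquad\mathcal E_\alpha(\mathcal A)=\frac{J_\alpha(\mathcal A)^{1/\alpha}}{n^{1/\max(\alpha,2)}}.\tag{7}$$
For $\alpha=2$ this is [1, Corollary 4].

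A *task* assigns a measurable set of acceptable outputs to each distribution in some subset of $\mathcal Q$.

**Corollary 1.** *In the setting of Theorem 1, the following hold for every task.*

*(i) Suppose that an $n$-sample algorithm with $\mathcal E_\alpha\le1$ solves the task with failure probability at most $q$. Then a private algorithm solves it with failure probability at most $q+\eta$. It uses at most $(n/\eta)^C$ samples, multiplied by $\log(1/\delta)$ if $\alpha<2$.*

*(ii) Suppose that a private $n$-sample algorithm, with $\delta\le\eta/(2000n)$ if $\alpha<2$, solves the task with failure probability at most $q$. Then, for every $t\in(0,1)$, an algorithm with $\mathcal E_\alpha\le t$ solves it with failure probability at most $q+\eta$, using at most $(n/(\eta t))^C$ samples.*

*Proof.* The condition $\mathcal E_\alpha\le1$ implies $J_\alpha\le n$, so (i) follows from Theorem 1(i). For (ii), apply Theorem 1(ii) and append samples that the algorithm ignores. This leaves $J_\alpha$ unchanged. ∎

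In particular, up to polynomial factors and an additive $\eta$ in the failure probability, the finite-variance bound becomes informative at the sample complexity of Rényi privacy.

## V. Concept Classes

For binary classification we can replace polynomial equivalence by matching rates. Let $\mathcal X$ be finite, $\mathcal C\subseteq\mathcal H=\{0,1\}^{\mathcal X}$ and $\mathcal Z=\mathcal X\times\{0,1\}$, with the zero-one loss. A distribution is realisable if some member of $\mathcal C$ has zero risk. A *learner* is an algorithm with expected risk at most $1/8$ under every realisable distribution. Define
$$R_\alpha(n)=\inf_{n\text{-sample learners }\mathcal A}\ \sup_P\ \log J_\alpha(\mathcal A,P),$$
where the supremum is over **all** distributions on $\mathcal Z$, realisable or not.

Let $d_L$ be the Littlestone dimension of $\mathcal C$, that is, its optimal mistake bound in online learning. Let
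$$d=\min_\mu\ \max_{P\text{ realisable}}\ \log\frac1{\mu(\{h:L_P(h)\le1/4\})},$$
where $\mu$ ranges over distributions on $\mathcal H$. Up to an additive constant, $d$ is the representation dimension of [21]. We use one more published result.

- **(F5)** [23] For $\rho,\delta\in(0,1/2)$, there is a $(1,\delta)$-DP algorithm with outputs in $\mathcal C$ whose risk is at most $\rho$ with probability at least $1-\rho$ under every realisable distribution. Its sample size is bounded by a universal polynomial in $d_L$, $1/\rho$ and $\log(1/\delta)$.

**Theorem 2.** *For every class on a finite domain there is $\Gamma\le(d_L+2)^C$ such that the following lower bounds hold for all $n\ge1$, and the upper bounds for all $n\ge\Gamma$.*

*If $\alpha<2$, then $R_\alpha(n)\le\log4$.*

*If $\alpha=2$, then*
$$c\,d\,2^{-n}-Cn\log(n+1)\le R_2(n)\le C+C\,d\,2^{-n/\Gamma}.$$

*If $\alpha>2$, then*
$$\frac{c\,d}{n^{\kappa-1}}-Cn\le R_\alpha(n)\le C+\Big(\frac{\Gamma d}{n^{\kappa-1}}-\frac n\Gamma\Big)_+.$$

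*Moreover, the least sample size of a $\gamma$-RDP learner lies between $c\log(d+2)-C$ and $\Gamma\log(d+2)$.*

*Proof.* *Lower bounds.* Let $\mathcal Q$ be the family of all distributions. Suppose that a learner has no $(N,1/8)$-packing, and take $f_0$ from Lemma 2. For realisable $P$, Markov's inequality gives $\mathcal A_P(L_P\le1/4)\ge1/2$. With probability at least $1/4$, the output therefore satisfies both $L_P\le1/4$ and $f_P\le8N^2f_0$. So $f_0\lambda$ gives mass at least $1/(32N^2)$ to $\{L_P\le1/4\}$, and
$$d\le2\log N+\log32.\tag{8}$$
All the lower bounds follow from (8) and Lemma 1.

*Upper bounds.* Put $\rho=1/864$. In (F5), take $\delta=(d_L+2)^{-C}$ with $C$ so large that the sample size times $\delta$ is at most $\rho/32$. Apply Lemmas 4 and 3 with $\mathcal Q$ the family of realisable distributions. We obtain an $(m,\infty,12\rho)$-scheme with $m\le(d_L+2)^C$, outputs in $\mathcal C$ and expected risk at most $2\rho$.

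We now reduce its range, using the minimax argument of Feldman and Xiao [22]. Draw a list of $M=\lceil3e^d\rceil$ independent hypotheses from an optimal $\mu$, and fix $h\in\mathcal C$. For every distribution on $\mathcal X$, some rule for choosing from the list has expected disagreement with $h$ at most $1/4+e^{-3}<1/3$. By the minimax theorem for finite games, a randomised rule disagrees with $h$ with probability at most $1/3$ at every point of $\mathcal X$.

Draw such a rule for every $h\in\mathcal C$. Take the pointwise majority over a sufficiently large constant number of independent copies of this construction. The result is a random map $\Psi:\mathcal C\to\mathcal H$ whose range always has at most $N\le e^{C(d+1)}$ elements, and
$$\Pr\big(\Psi(h)(x)\ne h(x)\big)\le\rho\qquad\text{for all }h\in\mathcal C,\ x\in\mathcal X.$$

Include $\Psi$ in the seed and apply it to the output of the scheme. Equal outputs remain equal, so this gives an $(m,N,12\rho)$-scheme with expected risk at most $3\rho$. After composition with a selector, the expected risk is at most $54\rho=1/16$.

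Here $\Lambda\le C(d+1)$. For $n\ge Cm$, Lemma 5 with $r=4\lfloor n/(4m)\rfloor\ge n/(2m)$ gives the bounds on $R_\alpha(n)$. They hold under all distributions, since the selector's bound holds for all i.i.d. inputs. Lemma 6 gives the Rényi private learner. ∎

**Corollary 2.** *Fix $\alpha$ and a bound on $d_L$. Let $C_0$ be a sufficiently large constant, and let $t$ be any function with $C_0\le t(n)\le C_0n$. For classes on finite domains, as $d\to\infty$, the least $n$ with $R_\alpha(n)\le t(n)$ is*
$$\Theta(1)\ \ (\alpha<2),\qquad\Theta(\log d)\ \ (\alpha=2),\qquad\Theta\big(d^{\log(\alpha-1)/\log\alpha}\big)\ \ (\alpha>2).$$

*Proof.* Compare the lower bounds of Theorem 2 with $C_0n$ and the upper bounds with $C_0$. ∎

**Remark 1.** For losses in $[0,1]$, the Rényi tail bound of [4] reads
$$P_{SH}(|L_S(H)-L_P(H)|>u)\le J_\alpha^{1/\alpha}\big(2e^{-2nu^2}\big)^{1/\beta}.$$
For $u\le1$ it is informative only if $\log J_\alpha\le2(\alpha-1)n$. The lower bounds of Corollary 2 therefore apply to this bound as well as to (7).

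**Remark 2.** For $\alpha>2$ and bounded $d_L$, Theorem 2 gives $R_\alpha(n)=\Theta(d/n^{\kappa-1})$ whenever $\Gamma\le n\le cd^{1/\kappa}$. At the end of this range, $R_\alpha(n)$ is still of order $n$. A further constant factor in the sample size reduces it to a constant.

**Example 1.** The indicators of lines in $\mathbb F_p^2$, with $p$ prime, have $d_L=2$ and $d=\Theta(\log p)$ [22]. The number of samples needed to keep $J_\alpha$ below a large constant is as follows.

| $\alpha$ | Samples |
|---|---|
| $3/2$ | $\Theta(1)$ |
| $2$ | $\Theta(\log\log p)$ |
| $3$ | $\Theta((\log p)^{\log2/\log3})$ |

By (8) and Lemma 1(c), pure private learners need $\Omega(\log p)$ samples. The learners of Theorem 2 have expected risk at most $1/16$, so their $1/16$-simulations are learners too. Consequently, replacing Rényi privacy by pure privacy in Theorem 1(i) at $\alpha=2$ would require exponential overhead. For $\alpha>2$, the exponent $\kappa+1$ there cannot be lowered below $\kappa$.

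## VI. Conclusions

For countable data spaces and convex families of distributions, Hellinger-integral bounds fall into three classes up to polynomial changes in the sample size. These correspond to approximate, Rényi and pure differential privacy, with Rényi privacy occurring at $\chi^2$. For concept classes on finite domains with bounded Littlestone dimension, we obtained the optimal rates in all three regimes.

The reductions need not be computationally efficient. The overhead in Theorem 1 is polynomial in $J_\alpha$, as (7) is, rather than in $\log J_\alpha$. We have not determined the optimal dependence on $d_L$ in Theorem 2. Finally, our lower bounds concern the divergence between $P_{SH}$ and $P_SP_H$, and they do not cover the conditional and individual-sample bounds also discussed in [1].
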